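\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Strong Convexity and Smoothness Bounds for DCA on Gaussian RBF Support Vector Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kakimoto, Omae and Takahashi wrote the prediction function of Support Vector Regression (SVR) with a Gaussian radial basis function (RBF) kernel as a difference of convex (DC) functions.
They proved that both components have curvature between $\mu=C_\alpha(\rho-2\gamma e^{-3/2})$ and $L=C_\alpha(\rho+\gamma)$, where $C_\alpha$ is the sum of the dual coefficients, $\gamma$ is the kernel parameter and $\rho$ is the decomposition parameter.
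We give a simpler proof, with the same constants and in every dimension.
The equality constraint of the SVR dual turns both components into nonnegative combinations of one family of functions, and the inequality $1+z\le e^z$ then gives $\mu$ and $L$ in a single chain.
We also include direct proofs of the resulting guarantees for the DC algorithm (DCA), and we show that a model trained on two samples attains both constants.
\end{abstract}

\section{Introduction}\label{sec:intro}
When a response is expensive to measure, one often fits a regression model to it and minimizes the model instead.
For SVR with a Gaussian kernel (RBF-SVR)~\cite{Smola}, the fitted function is a signed sum of Gaussians and is in general nonconvex.
DCA~\cite{PhamDinh} can be applied once this function is written as $G-H$ with $G$ and $H$ convex, and its guarantees depend on the curvature of these two components.

Kakimoto, Omae and Takahashi~\cite{KOT} constructed such a decomposition.
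Their main theoretical result~\cite[Thms.~4.2 and~4.3]{KOT} is that $G$ and $H$ are $\mu$-strongly convex and have Hessians of norm at most $L$, with $\mu$ and $L$ explicit.
Their proof starts from a lemma on the extreme eigenvalues of the kernel Hessian, for which an auxiliary function is differentiated and maximized.
It then converts the eigenvalue bounds into matrix inequalities, sums these separately over the samples with positive and with negative coefficients, and treats $\mu$ and $L$ in turn.

This paper does three things.
First, it proves both theorems, together with the convexity of the DCA subproblem, by one scalar estimate (Theorem~\ref{thm:main}).
Regrouping the quadratic terms makes $G$ and $H$ weighted sums of the same convex functions, so the division by sign is not needed.
A tangent line of the exponential takes the place of the maximization, so no preliminary lemma is needed either.
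Second, it derives the descent and criticality corollaries of~\cite{KOT} without quoting the general convergence theorems for DCA.
Third, it shows that neither constant can be improved.
The bounds and their corollaries are due to~\cite{KOT}; what we add is the shorter argument and the sharpness example.

\section{Related Work}\label{sec:related}
The general convergence theory of DCA is due to Pham Dinh and Le Thi~\cite{PhamDinh}.
Le Thi, Vaz and Vicente~\cite{LVV} applied DC algorithms to the minimization of RBF models under bound constraints.
The closest work to ours is~\cite{KOT}, whose setting and notation we keep.

The constant $e^{-3/2}$ is familiar from other curvature estimates for Gaussians.
Phillips, Wang and Zheng~\cite[Lem.~2.1]{PWZ} prove semiconcavity of the squared kernel distance by estimating a Gaussian together with a quadratic, and they find the constant by setting a derivative to zero.
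The corresponding scalar inequality is used by Hammouda, Ndaoud and Seghouane~\cite{HNS} for the Welsch loss.
Bonet, Aubin-Frankowski and Mroueh~\cite[Table~1]{BAM} give Hessian bounds for a DC decomposition of the Gaussian kernel that are equivalent to the kernel lemma of~\cite{KOT}.

For differentiable components, it is standard to obtain the descent of DCA by adding two convexity inequalities.
Gratton and Toint~\cite{GT} give a recent account in the unconstrained case, and Section~\ref{sec:convergence} follows that argument with a constraint added.

We use none of these results as an input.
Our proof shares with~\cite{KOT} the second derivative of the Gaussian, the Cauchy--Schwarz inequality and the dual equality constraint.
Replacing a maximization by $1+z\le e^z$ is a textbook device.

\section{Preliminaries}\label{sec:prelim}
\subsection{The RBF-SVR Prediction Function}
Fix samples $(\bm x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\dots,n$ and parameters $C,\varepsilon,\gamma>0$.
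Put $\phi_i(\bm x)=\exp(-\gamma\|\bm x-\bm x_i\|^2)$.
Training~\cite{Smola} maximizes
\begin{equation}\label{eq:dual}
 \sum_i y_i(\alpha_i-\alpha_i^*)-\varepsilon\sum_i(\alpha_i+\alpha_i^*)
 -\frac12\sum_{i,j}(\alpha_i-\alpha_i^*)(\alpha_j-\alpha_j^*)\phi_i(\bm x_j)
\end{equation}
over $\alpha_i,\alpha_i^*\in[0,C]$, subject to $\sum_i(\alpha_i-\alpha_i^*)=0$.
With $C_\alpha=\sum_i(\alpha_i+\alpha_i^*)$, this constraint reads
\begin{equation}\label{eq:balance}
 \sum_i\alpha_i=\sum_i\alpha_i^*=\frac{C_\alpha}{2}.
\end{equation}
Up to an additive constant, the prediction function is $\hat f=\sum_i(\alpha_i-\alpha_i^*)\phi_i$.
As in~\cite{KOT}, we exclude the case $C_\alpha=0$, in which $\hat f=0$.

\subsection{The DC Decomposition}
For $\rho>0$, the decomposition $\hat f=G-H$ of~\cite{KOT} is
\begin{equation}\label{eq:GH}
 G(\bm x)=\frac{C_\alpha\rho}{2}\|\bm x\|^2-\sum_i\alpha_i^*\phi_i(\bm x),
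 \qquad
 H(\bm x)=\frac{C_\alpha\rho}{2}\|\bm x\|^2-\sum_i\alpha_i\phi_i(\bm x).
\end{equation}
In~\cite{KOT}, the sums defining $G$, $H$ and $C_\alpha$ include $\alpha_i$ only when $\alpha_i\ge\alpha_i^*$, and $\alpha_i^*$ only when $\alpha_i<\alpha_i^*$.
The definitions agree because $\min(\alpha_i,\alpha_i^*)=0$ at an optimum: otherwise, lowering both by the same amount would increase~\eqref{eq:dual}.

The strong convexity parameter $\sigma(\Phi)$ of a convex function $\Phi$ is the supremum of those $\eta\ge0$ for which $\Phi-\frac\eta2\|\cdot\|^2$ is convex.

\subsection{The DCA Subproblem}
Let $\Omega\subset\mathbb R^d$ be nonempty, compact and convex.
Starting from $\bm x^{(0)}\in\Omega$, DCA chooses
\begin{equation}\label{eq:dca}
 \bm x^{(t+1)}\in\argmin_{\bm x\in\Omega}F^{(t)}(\bm x),
 \qquad
 F^{(t)}(\bm x)=G(\bm x)-\langle\nabla H(\bm x^{(t)}),\bm x\rangle.
\end{equation}
At a minimizer, the derivative of $F^{(t)}$ toward any point of $\Omega$ is nonnegative, so
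\begin{equation}\label{eq:opt}
 \langle\nabla G(\bm x^{(t+1)})-\nabla H(\bm x^{(t)}),\,\bm z-\bm x^{(t+1)}\rangle\ge0
 \qquad\text{for all }\bm z\in\Omega.
\end{equation}

\section{Analysis of the DC Components}\label{sec:analysis}
Section~\ref{sec:bounds} contains the whole proof of the curvature bounds.
Section~\ref{sec:convergence} draws the consequences for DCA.

\subsection{Strong Convexity and Smoothness Bounds}\label{sec:bounds}
The following statement combines Proposition~4.1 and Theorems~4.2 and~4.3 of~\cite{KOT}.

\begin{theorem}[Two-Sided Curvature Bound]\label{thm:main}
Let $\rho\ge\rho_{\min}=2\gamma e^{-3/2}$, and put $\mu=C_\alpha(\rho-\rho_{\min})$ and $L=C_\alpha(\rho+\gamma)$.
For $\Phi\in\{G,H\}$ and all $\bm x\in\mathbb R^d$,
\begin{equation}\label{eq:main}
 \mu I\preceq\nabla^2\Phi(\bm x)\preceq LI.
\end{equation}
In particular, $\sigma(\Phi)\ge\mu$, $\|\nabla^2\Phi(\bm x)\|_2\le L$, and the subproblem~\eqref{eq:dca} is convex.
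\end{theorem}

\begin{proof}
By~\eqref{eq:balance}, the quadratic in~\eqref{eq:GH} can be shared among the kernels:
\begin{equation}\label{eq:regroup}
 G=\sum_i\alpha_i^*q_i,\qquad H=\sum_i\alpha_iq_i,
 \qquad\text{where }q_i(\bm x)=\rho\|\bm x\|^2-\phi_i(\bm x).
\end{equation}
Fix $i$, a point $\bm x$ and a unit vector $\bm v$.
Put $s=\gamma\langle\bm x-\bm x_i,\bm v\rangle^2$ and $u=\gamma\|\bm x-\bm x_i\|^2$, so that $0\le s\le u$ by Cauchy--Schwarz.
Differentiating twice along $\bm v$ gives
\begin{equation}\label{eq:second}
 \bm v^\top\nabla^2q_i(\bm x)\bm v=2\rho-4\gamma e^{-u}\bigl(s-\tfrac12\bigr).
\end{equation}
Since $1+z\le e^z$ for all real $z$,
\begin{equation}\label{eq:chain}
 -\tfrac12e^{u}\;\le\;-\tfrac12\;\le\;s-\tfrac12\;\le\;1+\bigl(u-\tfrac32\bigr)\;\le\;e^{u-3/2}.
\end{equation}
Multiplying by $4\gamma e^{-u}$ shows that~\eqref{eq:second} lies between $2(\rho-\rho_{\min})$ and $2(\rho+\gamma)$.
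In each sum in~\eqref{eq:regroup} the weights are nonnegative with total $C_\alpha/2$, which proves~\eqref{eq:main}.

Hence $\Phi-\frac\mu2\|\cdot\|^2$ is convex, and $0\preceq\nabla^2\Phi\preceq LI$ gives the norm bound.
The function $F^{(t)}$ is convex because it differs from $G$ by a linear term.
\end{proof}

The regrouping~\eqref{eq:regroup} also explains the value of $\rho_{\min}$.
In~\cite{KOT}, the components are assembled from the functions $\frac\rho2\|\cdot\|^2$ and $\frac\rho2\|\cdot\|^2-\phi_i$.
The latter are convex only for $\rho\ge2\rho_{\min}$, and the threshold is halved afterward by examining the whole sum.
Each $q_i$ carries twice as much of the quadratic, so here every summand is already convex at $\rho=\rho_{\min}$.

\subsection{Convergence Guarantee}\label{sec:convergence}
The next two statements are Corollaries~4.4 and~4.5 of~\cite{KOT}, where they are deduced from general theorems of~\cite{PhamDinh}.
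Since $G$ and $H$ are smooth, they follow directly from~\eqref{eq:opt}.

\begin{corollary}[Descent at Each Iteration]\label{cor:descent}
If $\rho>\rho_{\min}$, the iterates~\eqref{eq:dca} satisfy
\[
 \hat f(\bm x^{(t+1)})\le\hat f(\bm x^{(t)})-\mu\|\bm x^{(t+1)}-\bm x^{(t)}\|^2
 \qquad\text{for all }t\ge0.
\]
\end{corollary}

\begin{proof}
Write $\bm x=\bm x^{(t)}$ and $\bm x'=\bm x^{(t+1)}$.
Taylor's theorem and~\eqref{eq:main} give
\begin{align*}
 G(\bm x)-G(\bm x')&\ge\langle\nabla G(\bm x'),\bm x-\bm x'\rangle+\tfrac\mu2\|\bm x-\bm x'\|^2,\\
 H(\bm x')-H(\bm x)&\ge\langle-\nabla H(\bm x),\bm x-\bm x'\rangle+\tfrac\mu2\|\bm x-\bm x'\|^2.
\end{align*}
The left sides add up to $\hat f(\bm x)-\hat f(\bm x')$.
The two inner products have a nonnegative sum, by~\eqref{eq:opt} with $\bm z=\bm x$.
\end{proof}

\begin{corollary}[Criticality of Accumulation Points]\label{cor:critical}
If $\rho>\rho_{\min}$, each accumulation point $\bm x^*$ of the iterates~\eqref{eq:dca} satisfies
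\[
 \bm 0\in\partial G(\bm x^*)-\nabla H(\bm x^*)+N_\Omega(\bm x^*),
\]
where $N_\Omega(\bm x^*)=\{\bm\nu:\langle\bm\nu,\bm z-\bm x^*\rangle\le0\text{ for all }\bm z\in\Omega\}$.
\end{corollary}

\begin{proof}
The values $\hat f(\bm x^{(t)})$ are nonincreasing and bounded, so they converge.
As $\mu>0$, Corollary~\ref{cor:descent} forces $\bm x^{(t+1)}-\bm x^{(t)}\to\bm0$.
Thus, if $\bm x^{(t_k)}\to\bm x^*\in\Omega$, then also $\bm x^{(t_k+1)}\to\bm x^*$.
Passing to the limit in~\eqref{eq:opt} gives $\nabla H(\bm x^*)-\nabla G(\bm x^*)\in N_\Omega(\bm x^*)$.
This is the claim, since $\partial G(\bm x^*)=\{\nabla G(\bm x^*)\}$.
\end{proof}

\section{Verification of Sharpness}\label{sec:sharp}
We now check on a trained model that the estimate~\eqref{eq:chain} loses nothing.
The proofs above do not depend on this section.

\begin{proposition}[Attainment of Both Bounds]\label{prop:sharp}
In any dimension, train RBF-SVR on two samples with $\bm x_1\ne\bm x_2$ and $y_1-y_2>2\varepsilon$.
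If $\rho\ge\rho_{\min}$, then $\sigma(\Phi)=\mu$ and $\max_{\bm x}\|\nabla^2\Phi(\bm x)\|_2=L$ for $\Phi\in\{G,H\}$.
If $0<\rho<\rho_{\min}$, neither component is convex on $\mathbb R^d$.
\end{proposition}

\begin{proof}
Put $a=\alpha_1-\alpha_1^*=\alpha_2^*-\alpha_2$.
Because $\min(\alpha_i,\alpha_i^*)=0$ at an optimum, training amounts to maximizing
\[
 (y_1-y_2)a-2\varepsilon|a|-\bigl(1-\phi_1(\bm x_2)\bigr)a^2
\]
over $a\in[-C,C]$.
This expression is nonpositive for $a\le0$ and positive for small $a>0$.
The optimum therefore has $a>0$, and then $C_\alpha=2a$, $H=aq_1$ and $G=aq_2$.

For a unit vector $\bm v$ and $u\ge0$, take $\bm x=\bm x_i+\sqrt{u/\gamma}\,\bm v$.
Then $s=u$ in~\eqref{eq:second}, which is valid for every $\rho$, and so
\begin{equation}\label{eq:radial}
 \bm v^\top\nabla^2(aq_i)(\bm x)\bm v=C_\alpha\bigl\{\rho-2\gamma e^{-u}\bigl(u-\tfrac12\bigr)\bigr\}.
\end{equation}
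This equals $L$ at $u=0$ and $C_\alpha(\rho-\rho_{\min})$ at $u=\frac32$.
Together with Theorem~\ref{thm:main}, these two values give all the assertions.
\end{proof}

By~\eqref{eq:radial}, the lower bound of Theorem~\ref{thm:main} for this model implies that $u-\frac12\le e^{u-3/2}$ for all $u\ge0$.
The last step of~\eqref{eq:chain}, which is the essential estimate in the proof, is therefore itself a special case of the theorem.

\section{Conclusion}
The strong convexity and smoothness bounds of~\cite{KOT} follow from the regrouping~\eqref{eq:regroup}, the derivative~\eqref{eq:second} and the chain~\eqref{eq:chain}.
Descent and criticality of DCA then follow from the first-order condition for the subproblem.
Both constants are attained by a model trained on two samples, so any better bound must use more information than $C_\alpha$, $\gamma$ and $\rho$, such as the positions of the support vectors.
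The experimental findings of~\cite{KOT} on iteration counts are a separate matter and are not addressed here.

\end{document}
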